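# Sharp Thresholds for Test-Time-Training Motion Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training estimates patient motion in magnetic resonance imaging (MRI) by minimizing a data-consistency loss through a fixed reconstruction network. Klug, Wang, Ruschke and Heckel analyzed this loss for a linear network, a signal in a random $d$-dimensional subspace of $\mathbb R^n$, and $b$ shots with unknown shifts. Their condition for a unique global minimum calls for order $b^2\sqrt{n(b+d)}\log n+b^4d$ measurements. We compute the loss to leading order at all $n^b$ motion vectors simultaneously. For their network this gives a sharp transition, which lies at $2d$ measurements under strong undersampling, provided each shot has order $\log n$ samples. If the network output is scaled down, order $b\log n+\sqrt{bd\log n}$ measurements suffice, which can be far fewer than $d$. Under noise, no estimator improves on this order. In a high-dimensional regime that includes noiseless data, we also find the exact information-theoretic threshold and show that test-time training attains it.

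## 1 Introduction

An MRI scan is acquired in shots, and movement between shots corrupts the image. MotionTTT [KWRH24] estimates this movement with a network trained on motion-free data. It undoes a candidate motion, applies the network, reapplies the motion, and compares the result with the measurements. The method relies on the true motion having the smallest residual.

Klug et al. support this with a theorem for a subspace model in which each of $b$ shots observes about $k$ of the $n$ Fourier coefficients. To exclude every wrong motion vector, their condition requires that the number of measurements $N=bk$ satisfy
$$
N\gtrsim b^2\sqrt{n(b+d)}\,\log n+b^4d. \tag{1}
$$
Thus every single shot must contain more than $\sqrt{nd}$ samples, and each shot needs more samples as shots are added.

In this work, we determine how many measurements are needed. Our contributions are as follows.

- We give a formula for the loss, with a relative error bound that is uniform over motion vectors and over the gain of the network (Theorem 1). It allows for noise and overlapping shots.
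- For the network of [KWRH24], $k\gtrsim\log n$, and $b\le n^{1-\tau}$ with $\tau>0$ fixed, we locate a sharp transition between success and failure at $\frac d{bk}+\frac{b-1}b\frac dn=\frac12$ (Corollary 1).
- With a smaller gain and noise level $\sigma$, we prove exact recovery from $N\gtrsim(1+\sigma^2)(b\log n+\sqrt{bd\log n})$ measurements (Corollary 2). This order is optimal among all estimators when $\sigma$ is bounded away from zero (Theorem 2).
- In a regime with $N\ll d$, we show that the exact threshold for recovery is $N=(1+\sigma^2)\sqrt{bd\log n}$, and that test-time training attains it (Theorem 3).

## 2 Related work

Retrospective motion correction has been approached by alternating optimization [Cor+16], by test-time optimization through a network [Sin+23, KWRH24], and with diffusion priors [OKSE26]. A Fisher information bound on the attainable image quality appears in [FIB26].

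The closest result, and the only guarantee for the MotionTTT loss that we know of, is Theorem 1 in the arXiv version of [KWRH24]. It states that, with high probability, a motion vector has a larger loss than the truth if
$$
(1-a/b)^2>C_0\frac{n(b+d)\log^2n}{k^2}+C_0\sqrt{\frac d{bk}}. \tag{2}
$$
In its statement $a$ counts the wrong shifts, while the centering in its proof corresponds to counting the correct ones. Under either reading the smallest positive value of the left side is $b^{-2}$, which leads to (1).

Self-calibration [LS18] treats unknown gains in a forward model. Since shifts preserve Fourier magnitudes, phase retrieval [CL14] offers another route. Both approaches recover the signal, which takes order $d$ measurements, and neither describes the test-time loss. Romanov et al. [RBO21] show for multi-reference alignment that identifying a shift requires a signal-to-noise ratio of order $\log n$. This is the origin of our term $b\log n$.

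In high-dimensional clustering it is known that labels can be recovered when the centers cannot be estimated [Nda22, EGV24]. Our term $\sqrt{bd\log n}$ is the analogue of the square-root term in those results. The union bound in the proof of Theorem 3 adapts the analysis of submatrix localization in [BIS15, HWX17]. These works assume independent noise entries. Here all candidates act on the same data, and the loss has degree six in the random subspace.

## 3 Problem statement: shifted measurements of a subspace signal

We use the model of [KWRH24] and add optional noise. Let $n\ge3$, $b\ge 1$ and $1\le d,k\le n$, and set
$$
p=k/n,\qquad N=bk,\qquad \lambda=N/n,\qquad \omega=e^{2\pi i/n}.
$$
The signal is $x=Uc$, where $U\in\mathbb R^{n\times d}$ has iid centered Gaussian entries of variance $1/n$. Shot $\ell$ observes a set $\mathcal T_\ell\subseteq\mathbb Z_n$ that contains each frequency independently with probability $p$. Its measurement is
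$$
y_\ell=D_{m^\star_\ell,\mathcal T_\ell}F_{\mathcal T_\ell}x+\frac{\sigma}{\sqrt n}\zeta_\ell,\qquad \ell=1,\dots,b.
$$
Here $F$ is the unitary Fourier matrix, $D_{t,\mathcal T_\ell}=\operatorname{diag}(\omega^{tj})_{j\in\mathcal T_\ell}$, and $\zeta_\ell$ is standard complex Gaussian. The subspace, the masks and the noise are independent.

Stacking the shots gives $y$, $F_{\mathcal T}$ and $D_m$. A frequency drawn in several shots appears once for each of them. For a gain $\theta>0$, the network and the loss are
$$
f(v)=n\theta\,UU^Tv,\qquad L(m)=\big\|D_mF_{\mathcal T}f(F_{\mathcal T}^*D_m^*y)-y\big\|_2^2,\qquad m\in\mathbb Z_n^b .
$$
The setting of [KWRH24] is $\theta=1/N$ and $\sigma=0$.

Unless stated otherwise, $m^\star$ and the unit vector $c$ are fixed and arbitrary. An independent random $c\ne0$ is covered by conditioning on it and replacing $\sigma$ with $\sigma/\|c\|$. We write $C$ for numerical constants whose value may change.

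## 4 Theory for the test-time-training loss

For a candidate $m$, let $\Delta=m^\star-m$, and let $a(m)$ be the number of nonzero entries of $\Delta$. Define
$$
Q(m)=b^2-(b-a(m))^2,\qquad P(m)=\#\{(\ell,\ell'):\Delta_\ell\ne\Delta_{\ell'}\}.
$$
The number $Q$ counts ordered pairs of shots in which at least one shift is wrong, so $0\le P\le Q$. We also set
$$
\mu=1+\lambda+\frac{\log n}{\log(e+1/\lambda)},\qquad s=\sigma^2+\mu,\qquad
\epsilon=\sqrt{\frac{s\log n}k}+s\sqrt{\frac{d\log n}{bk^2}} .
$$
Up to a constant, $\mu$ bounds how often any frequency is measured. It is bounded if $N\le n^{1-\tau}$ for a fixed $\tau>0$.

**Theorem 1.** *Assume $\epsilon\le1$, and let*
$$
\alpha=2-\theta\big(N+2d(1+(b-1)p)\big),\qquad \beta=\frac dn(\alpha+\theta d\lambda).
$$
*With probability at least $1-Cn^{-4}$, simultaneously for all $m\in\mathbb Z_n^b$ and all $\theta>0$,*
$$
\left|\frac n{\theta k^2}\big(L(m)-L(m^\star)\big)-\alpha Q(m)-\beta P(m)\right|\le C\epsilon\,\big(1+\theta(N+\mu d)\big)\,Q(m). \tag{3}
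$$

The error is proportional to $Q(m)$, so the formula resolves a single wrong shift among many shots. If (2) holds for even one motion vector, with $C_0$ large, then (3) already makes $m^\star$ the unique minimizer (see Appendix B). For the original network, the sign of $\alpha$ gives the following transition.

**Corollary 1.** *Fix $\sigma\ge0$, $\tau\in(0,1)$ and $\eta\in(0,1/2)$. There is a constant $C'=C'(\sigma,\tau,\eta)$ with the following property. Let $\theta=1/N$, $b\le n^{1-\tau}$, $k\ge C'\log n$, and*
$$
r=\frac d{bk}+\frac{b-1}b\,\frac dn .
$$
*Then, with probability at least $1-Cn^{-4}$:*

1. *If $r\le\frac12-\eta$, then $m^\star$ is the unique global minimizer of $L$.*
2. *If $r\ge\frac12+\eta$ and $bk^2\ge C'd\log n$, then $m^\star$ is not a global minimizer. If also $d\le2\eta n$, then $m^\star$ is the unique global maximizer.*

For $N\ll n$ the transition is at $N=2d$. The failure below it is caused by the gain $1/N$ being too large.

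**Corollary 2.** *For each $\tau\in(0,1)$ there is a constant $C_\tau$ with the following property. Let $\sigma\ge0$, $b\le n^{1-\tau}$ and $0<\theta\le1/(N+2\mu d)$. If*
$$
N\ge C_\tau(1+\sigma^2)\big(b\log n+\sqrt{bd\log n}\big), \tag{4}
$$
*then, with probability at least $1-Cn^{-4}$,*
$$
L(m)-L(m^\star)\ge\frac{\theta bk^2}{2n}\,a(m)\qquad\text{for all }m .
$$

Applying Corollary 2 with $b=1$ to each shot also gives an efficient method. If $k\ge C(1+\sigma^2)(\log n+\sqrt{d\log n})$, then $bn$ single-shot loss evaluations recover $m^\star$ with probability at least $1-Cbn^{-4}$. For $\sigma=0$ this covers the whole range (1).

The next two results concern arbitrary estimators $\hat m$, which may use $y$, $U$, $\sigma$ and the masks. In both, $m^\star$ is uniform on $\mathbb Z_n^b$ and $c\sim\mathcal N(0,I/d)$, independently of each other and of everything else. Up to scale, this is the signal distribution of [KWRH24].

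**Theorem 2.** *For $\sigma>0$, every estimator satisfies*
$$
\mathbb P[\hat m=m^\star]\le\frac1{b\log n}\left(\log2+\min\left\{\frac N{\sigma^2},\ \frac{CN^2}{\sigma^2(1+\sigma^2)d}\right\}\right).
$$

For $n\ge16$, success with probability $1/2$ therefore requires $N\gtrsim\sigma^2(b\log n+\sqrt{bd\log n})$. This matches (4) when $\sigma$ is bounded away from zero. Our last result finds the exact constant and includes $\sigma=0$.

**Theorem 3.** *Fix $\sigma\ge0$. Let $n\to\infty$ with $b\le n^{1/8}$, $b\log n=o(d)$, $bd\log n=o(n)$, and*
$$
\frac N{(1+\sigma^2)\sqrt{bd\log n}}\to\kappa\in(0,\infty).
$$

1. *If $\kappa<1$, then $\mathbb P[\hat m=m^\star]\to0$ for every estimator.*
2. *If $\kappa>1$, then with probability tending to one, $m^\star$ is the unique global minimizer of $L$ for the network $f(v)=n\theta\,UU^T\operatorname{Re}v$ with $\theta=d^{-2}$.*

In this regime $N=o(d)$. Even with known motion, the data consist of $2N$ real linear measurements of $c$ on average, so every estimator has $\mathbb E\|\hat c-c\|^2\ge1-2N/d\to1$. The motion is thus recovered exactly while almost nothing is learned about the signal.

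## 5 Limitations and future work

Like [KWRH24], we treat a linear network, a Gaussian subspace, integer shifts, and coefficients that are independent of $U$. We have not tested whether a smaller gain helps trained nonlinear networks. Without noise, our lower bound is restricted to the regime of Theorem 3. Finally, we give no efficient algorithm for minimizing the joint loss when $k\ll\sqrt{d\log n}$. The analogy with clustering [EGV24] suggests that part of this range may be computationally hard.

## Appendix A: Proof of Theorem 1

We estimate the difference $L(m)-L(m^\star)$ directly, so that every error term contains a factor involving only the wrong shots. In this appendix, $\lesssim$ and $O(\cdot)$ hide numerical constants. The assumption $\epsilon\le1$ gives $s\le k$, and hence $\sigma^2\le n$ and $b\le n$.

**Rewriting the loss.** By rotation invariance, we may take $c$ to be the first basis vector. Let $g=\sqrt nFx$, and let $V$ consist of the last $d'=d-1$ columns of $\sqrt nU$. Then $V$ is standard Gaussian and independent of $g$, and
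$$
K:=nFUU^TF^*=gg^*+W,\qquad W=FVV^TF^* .
$$
Let $\xi_{\ell j}=\mathbf 1\{j\in\mathcal T_\ell\}$ and $\nu_j=\sum_\ell\xi_{\ell j}$. Put $\Lambda=\operatorname{diag}(\nu_j)$ and $\check\Lambda=\operatorname{diag}(\nu_{-j})$.

After absorbing phases into the noise, $\sqrt n\,y_{\ell j}=\omega^{m_\ell^\star j}z_{\ell j}$ with $z_{\ell j}=g_j+\sigma\zeta_{\ell j}$. Define $u(m)\in\mathbb C^n$ by
$$
u_j(m)=\sum_\ell\xi_{\ell j}\,\omega^{\Delta_\ell j}z_{\ell j}.
$$
Since $D_m$ is unitary, expanding the square gives
$$
nL(m)=n\|y\|^2-2\theta\,u(m)^*Ku(m)+\theta^2u(m)^*K\Lambda Ku(m).
$$
Fix $m\ne m^\star$, and set $h=u(m^\star)-u(m)$ and $w=u(m^\star)+u(m)$. Then
$$
n\big(L(m)-L(m^\star)\big)=2\theta S_1-\theta^2S_2,\qquad S_1=\operatorname{Re}h^*Kw,\quad S_2=\operatorname{Re}h^*K\Lambda Kw. \tag{5}
$$

Write $a=a(m)$ and
$$
q=6a\log n,\quad \Gamma=abk^2,\quad H=N+\mu d,\quad \chi_1=1+(b-1)p,\quad \chi_2=2+(b-2)p .
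$$
We have $Q=a(2b-a)$, so $\Gamma\le k^2Q\le2\Gamma$. Also $\chi_1,\chi_2\le2\mu$. The definition of $\epsilon$ gives
$$
sq\lesssim\epsilon^2ak,\qquad s^2dq\lesssim\epsilon^2\Gamma,\qquad \mu\le\epsilon N,\qquad 1/n\le\epsilon. \tag{6}
$$

**Intermediate estimates.** Let $\mathcal G=\{\max_j\nu_j\le10\mu\}$. Section A.1 shows that $\mathbb P[\mathcal G^c]\le n^{-9}$, and that on $\mathcal G$ the following hold outside an event of probability $Ce^{-q}$:
$$
\begin{aligned}
g^*h&=ak+O(\epsilon ak), & g^*\Lambda h&=\chi_1ak+O(\mu\epsilon ak),\\
g^*w&=(2b-a)k+O(\epsilon N), & g^*\Lambda w&=\chi_1(2b-a)k+O(\mu\epsilon N),\\
\operatorname{tr}\Lambda&=N+O(\epsilon N), & g^*\Lambda g&=N+O(\epsilon N),\\
\|h\|^2&\lesssim sak, & \|w\|^2&\lesssim sN,\\
\operatorname{Re}h^*w&=k^2P/n+O(\epsilon\Gamma/d), & \operatorname{Re}h^*\Lambda w&=\chi_2k^2P/n+O(\mu\epsilon\Gamma/d),\\
\operatorname{Re}h^*\check\Lambda w&=O(\mu\Gamma/n+\mu\epsilon\Gamma/d).
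\end{aligned} \tag{7}
$$
These events do not involve $V$. We condition on masks, noise and $g$ for which $\mathcal G$ and (7) hold. Section A.2 shows that
$$
\mathbb E_VW=d'I,\qquad \mathbb E_V[W\Lambda W]=d'(\operatorname{tr}\Lambda)I+d'^2\Lambda+d'\check\Lambda. \tag{8}
$$
It also shows that, for fixed $\phi,\psi\in\mathbb C^n$, with probability at least $1-2e^{-q}$,
$$
\begin{aligned}
|\phi^*(W-\mathbb E_VW)\psi|&\lesssim\|\phi\|\|\psi\|\sqrt{q(d+q)},\\
|\phi^*(W\Lambda W-\mathbb E_V[W\Lambda W])\psi|&\lesssim\|\phi\|\|\psi\|\sqrt{q(d+q)}\,\big(\operatorname{tr}\Lambda+\|\Lambda\|(d+q)\big).
\end{aligned} \tag{9}
$$

**Conditional means.** Substituting $K=gg^*+W$ gives
$$
\begin{aligned}
S_1&=\operatorname{Re}\big[(h^*g)(g^*w)+h^*Ww\big],\\
S_2&=\operatorname{Re}\big[(h^*g)(g^*\Lambda g)(g^*w)+(h^*g)(g^*\Lambda Ww)+(h^*W\Lambda g)(g^*w)+h^*W\Lambda Ww\big].
\end{aligned}
$$
By (7), (8), $d\le n$ and $1/n\le\epsilon$,
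$$
\begin{aligned}
\mathbb E_VS_1&=k^2\Big(Q+\frac{d'}nP\Big)+O(\epsilon\Gamma),\\
\mathbb E_VS_2&=k^2\Big((N+2d'\chi_1)Q+\frac{d'}n(N+d'\chi_2)P\Big)+O(\epsilon H\Gamma).
\end{aligned} \tag{10}
$$
Replacing $d'$ by $d$ changes the first line by $O(\Gamma/n)$ and the second by $O(\mu\Gamma+H\Gamma/n)$. By (6), the error terms absorb both changes.

**Fluctuations.** From (6), (7) and $ak\le\sqrt\Gamma$,
$$
\|h\|\|w\|\sqrt{q(d+q)}\lesssim\sqrt\Gamma\,\big(s\sqrt{dq}+sq\big)\lesssim\epsilon\Gamma .
$$
Since $\mu q\le sq\lesssim N$, we also have $\operatorname{tr}\Lambda+\mu(d+q)\lesssim H$. By (9), the terms $h^*Ww$ and $h^*W\Lambda Ww$ therefore deviate from their means by $O(\epsilon\Gamma)$ and $O(\epsilon H\Gamma)$, respectively.

For the two middle terms of $S_2$, use $\|\Lambda g\|^2\le10\mu\,g^*\Lambda g\lesssim\mu N$. By (9), their total deviation is at most a constant times
$$
\big(|h^*g|\,\|w\|+\|h\|\,|g^*w|\big)\|\Lambda g\|\sqrt{q(d+q)}
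\lesssim N\sqrt{ak}\,\sqrt{sq}\,\sqrt{N\mu(d+q)}
\lesssim\epsilon\Gamma\sqrt{NH}\le\epsilon H\Gamma .
$$

**Conclusion.** Thus (10), with $d$ in place of $d'$, holds for $S_1$ and $S_2$ themselves. Substituting into (5) and using $2\chi_1-\chi_2=\lambda$ gives (3) for this $m$. It holds for all $\theta$ because $S_1$ and $S_2$ do not depend on $\theta$.

At most $(bn)^a\le n^{2a}$ vectors have $a(m)=a$. The total failure probability is therefore at most
$$
n^{-9}+C\sum_{a\ge1}n^{2a}n^{-6a}\le Cn^{-4}.
$$
The theorem now follows from (7)–(9), which the next two sections establish.

### A.1 Sums over frequencies, proof of equation (7)

Chernoff's bound gives $\mathbb P[\nu_j\ge t]\le(e\lambda/t)^t$ for $t>\lambda$. For $t=10\mu\ge10(1+\lambda)$ we have $e\lambda/t\le(e+1/\lambda)^{-1}$, so this probability is at most $n^{-10}$. Hence $\mathbb P[\mathcal G^c]\le n^{-9}$. Let $\mathcal G_j=\{\nu_j,\nu_{-j}\le10\mu\}$.

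**Lemma 1.** *For each $j\in\mathbb Z_n$, let $X_j$ depend only on the masks, the noise and $g$ at the frequencies $\pm j$. Suppose that, given the masks, $X_j$ is a polynomial of degree at most two in the underlying real Gaussian variables. Let $R_j^2=\mathbb E[|X_j|^2\mid\text{masks}]$. Suppose that $R_j\lesssim n^3$ always, that $R_j\le R$ on $\mathcal G_j$, and that $\sum_j\mathbb E[R_j^2\mathbf 1_{\mathcal G_j}]\le v^2$. Then, for $R,q\ge1$,*
$$
\mathbb P\Big[\mathcal G\cap\Big\{\Big|\sum_j(X_j-\mathbb EX_j)\Big|>C(v\sqrt q+Rq)\Big\}\Big]\le Ce^{-q}.
$$

*Proof.* Treat real and imaginary parts separately. A Gaussian polynomial $X$ of degree at most two satisfies $\|X\|_{L^t}\le t\|X\|_{L^2}$ for $t\ge2$, by hypercontractivity [Jan97, Chapter 5]. So $Y_j=X_j\mathbf 1_{\mathcal G_j}$ satisfies
$$
\sum_j\mathbb E|Y_j|^t\le t!\,e^tR^{t-2}v^2\qquad\text{for all integers }t\ge2 .
$$
Fourier coefficients of real white Gaussian noise are independent across distinct pairs $\{j,-j\}$. Hence the $Y_j$ with $0\le j\le n/2$ are independent, and so are those with $n/2<j<n$. Bernstein's inequality [BLM13, Theorem 2.10] bounds each of the two centered sums by $C(v\sqrt q+Rq)$ with probability at least $1-2e^{-q}$. Finally, $Y_j=X_j$ on $\mathcal G$, and $\sum_j|\mathbb EX_j-\mathbb EY_j|\lesssim n\cdot n^3\cdot n^{-10}\le Rq$. ∎

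**Means.** We have $\mathbb E\bar g_jz_{\ell j}=1$ and $\sum_j\omega^{tj}=n\mathbf 1\{t=0\}$ for $t\in\mathbb Z_n$. Together with $\mathbb E\xi_{\ell j}\nu_j=p\chi_1$, this gives
$$
\mathbb E\,g^*u(m)=(b-a)k,\qquad \mathbb E\,g^*\Lambda u(m)=\chi_1(b-a)k .
$$
Applied to $m$ and $m^\star$, these identities give the main terms in the first two rows of (7). Both quantities in the third row have mean $N$.

Next,
$$
\operatorname{Re}\bar h_jw_j=|u_j(m^\star)|^2-|u_j(m)|^2=\sum_{\ell\ne\ell'}\xi_{\ell j}\xi_{\ell'j}\big(1-\omega^{(\Delta_\ell-\Delta_{\ell'})j}\big)z_{\ell j}\bar z_{\ell'j}. \tag{11}
$$
Only the $P$ pairs with $\Delta_\ell\ne\Delta_{\ell'}$ contribute. For $\ell\neq\ell'$,
$$
\mathbb Ez_{\ell j}\bar z_{\ell'j}=1,\qquad \mathbb E\xi_{\ell j}\xi_{\ell'j}\nu_j=p^2\chi_2,\qquad \mathbb E\xi_{\ell j}\xi_{\ell'j}\nu_{-j}\le p^2(2+\lambda).
$$
So the last three quantities in (7) have means $k^2P/n$, $\chi_2k^2P/n$ and $O(\mu\Gamma/n)$.

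Let $\rho_j=\sum_{\ell:\Delta_\ell\ne0}\xi_{\ell j}\le\nu_j$. Given the masks, $g_j$, $h_j$ and $w_j$ are centered Gaussian, with second moments at most $1$, $4\rho_j(\rho_j+\sigma^2)$ and $4\nu_j(\nu_j+\sigma^2)$. In particular, $\mathbb E\|h\|^2\le4sak$ and $\mathbb E\|w\|^2\le4sN$.

**Deviations.** On $\mathcal G_j$ we have $\nu_j+\sigma^2\le10s$. Any two centered complex Gaussians satisfy $\mathbb E|ZZ'|^2\le3\,\mathbb E|Z|^2\,\mathbb E|Z'|^2$, by Cauchy–Schwarz. This gives the following parameters for Lemma 1, up to numerical constants. The last column uses (6) and $d\le n$.

| $X_j$ | $R_j^2$ on $\mathcal G_j$ | $v^2$ | $R$ | $v\sqrt q+Rq$ |
|---|---|---|---|---|
| $\bar g_jh_j$ | $s\rho_j$ | $sak$ | $s$ | $\epsilon ak$ |
| $\bar g_jw_j$, $\ \nu_j$, $\ \nu_j\lvert g_j\rvert^2$ | $s\nu_j$ | $sN$ | $s$ | $\epsilon N$ |
| $\lvert h_j\rvert^2$ | $s^3\rho_j$ | $s^3ak$ | $s^2$ | $s\epsilon ak$ |
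| $\lvert w_j\rvert^2$ | $s^3\nu_j$ | $s^3N$ | $s^2$ | $s\epsilon N$ |
| $\operatorname{Re}\bar h_jw_j$ | $s^2\rho_j(\nu_j-1)$ | $s^2\Gamma/n$ | $s^2$ | $\epsilon\Gamma/d$ |

The last row uses that (11) vanishes unless $\nu_j\ge2$, in which case $\nu_j\le2(\nu_j-1)$. It also uses $\mathbb E\rho_j(\nu_j-1)=a(b-1)p^2$.

Multiplying $X_j$ by $\nu_j$ or $\nu_{-j}$ multiplies $v$ and $R$ by at most $10\mu$, which covers the remaining quantities. In every case $R_j\lesssim n^3$ always, because $\nu_j\le b\le n$ and $\sigma^2\le n$. This proves (7).

### A.2 The remaining subspace directions, proof of equations (8) and (9)

Let $A=F^*\Lambda F$. Each column $v$ of $V$ satisfies $\mathbb Evv^T=I$ and, by Wick's formula, $\mathbb E[vv^TAvv^T]=A+A^T+(\operatorname{tr}A)I$. Summing over pairs of columns gives
$$
\mathbb E[VV^TAVV^T]=d'^2A+d'A^T+d'(\operatorname{tr}A)I .
$$
Since $F$ is symmetric and $F^2$ is the permutation $j\mapsto-j$, we have $FA^TF^*=\check\Lambda$. This proves (8).

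For (9) we use two standard facts, valid for $t\ge2$. The Maurey–Pisier inequality [Pis86] states that a real polynomial $\Phi$ of a standard Gaussian matrix satisfies
$$
\|\Phi-\mathbb E\Phi\|_{L^t}\lesssim\sqrt t\,\big\|\,\|\nabla\Phi\|_F\big\|_{L^t}.
$$
Chevet's inequality and Gaussian concentration [Ver18, Sections 8.7 and 5.2] give, for any fixed matrix $B$,
$$
\big\|\,\|BV\|\,\big\|_{L^t}\lesssim\|B\|_F+\|B\|\sqrt{d+t}.
$$
Complex $\Phi$ and $B$ are handled by splitting into real and imaginary parts.

Assume $\|\phi\|=\|\psi\|=1$, and put
$$
Y=\|\phi^*FV\|,\quad Y'=\|\psi^*FV\|,\quad Z=\|\Lambda^{1/2}FV\|,\quad T=\operatorname{tr}\Lambda+\|\Lambda\|(d+q).
$$
In $L^{3q}$, the variables $Y$ and $Y'$ have norm $O(\sqrt{d+q})$, and $Z$ has norm $O(\sqrt T)$.

Differentiate with respect to $V$ in a direction of unit Frobenius norm. By the product rule, the derivatives of $\phi^*W\psi$ and $\phi^*W\Lambda W\psi$ have modulus at most
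$$
Y+Y'\qquad\text{and}\qquad Z^2(Y+Y')+2\|\Lambda\|^{1/2}ZYY',
$$
respectively. By Hölder's inequality, these have $L^q$ norms $O(\sqrt{d+q})$ and $O(T\sqrt{d+q})$. The Maurey–Pisier inequality with $t=q$, followed by Markov's inequality, proves (9). ∎

## Appendix B: Proof of Corollaries 1 and 2

Let $E=C\epsilon(1+\theta(N+\mu d))$ be the factor multiplying $Q$ on the right side of (3). Let $\epsilon_0$ and $\epsilon_1$ be the values of $\epsilon$ with $s$ replaced by $1+\sigma^2$ and by $\mu$, respectively. Then
$$
\epsilon\le\min\{\mu\epsilon_0,\ \epsilon_0+\epsilon_1,\ (1+\sigma^2)\epsilon_1\}. \tag{12}
$$
For $b\le n^{1-\tau}$ we distinguish two cases.

- If $\lambda\le n^{-\tau/3}$, then $\mu\le2+3/\tau$.
- If $\lambda>n^{-\tau/3}$, then $\mu\le3\lambda n^{\tau/3}\log n$. Also $k=\lambda n/b\ge\lambda n^\tau$ and $bk^2/d\ge\lambda k\ge\lambda^2n^\tau$. Hence $\epsilon_1\le5n^{-\tau/6}\log^{3/2}n$.

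Taking $C'$ or $C_\tau$ large forces $n$ to be large, since $k\le n$. It also makes $\epsilon_0$ as small as we wish. In part 1 of Corollary 1 this uses $d\le N$, which gives $bk^2\ge C'd\log n$. By (12), $\epsilon$ is then as small as we wish in both cases, so Theorem 1 applies.

**Proof of Corollary 1.** For $\theta=1/N$,
$$
\alpha=1-2r,\qquad \beta=\frac dn\Big(\alpha+\frac dn\Big),\qquad E=C\epsilon\,(2+\mu d/N).
$$
In the first case, $E\le C\mu^2\epsilon_0(1+r)$. In the second, $\mu d/N\le1+(1+\log n)r$, so $E\le C(1+\sigma^2)\epsilon_1(1+r)\log n$. Since $|r-\frac12|\ge\eta$ implies $|\alpha|\ge\eta(1+r)$, we get $E\le|\alpha|/2$ for $C'$ large.

If $r\le\frac12-\eta$, then $\alpha,\beta>0$, and (3) gives $L(m)>L(m^\star)$ for all $m\ne m^\star$.

If $r\ge\frac12+\eta$, then $\alpha\le-2\eta$. The candidate with $\Delta=(1,\dots,1)$ has $P=0$, so its loss is smaller than $L(m^\star)$. If also $d\le2\eta n$, then $\beta\le0$, and the same conclusion holds for every $m\ne m^\star$. ∎

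**Proof of Corollary 2.** Since $1+(b-1)p\le\mu$, we have $\alpha\ge1$ and $\beta>0$. Moreover, $E\le2C\epsilon\le1/2$ for $C_\tau$ large. The claim follows from (3) and $Q\ge ab$. ∎

**Comparison with condition (2).** Let $\sigma=0$ and $\theta=1/N$. If (2) holds for some $a$, then $k^2\ge C_0n(b+d)\log^2n$, and so $b+d\le n/(C_0\log^2n)$. Using $\mu\le\lambda+2\log n$,
$$
\frac{\mu\log n}k\le\frac{b\log n}n+\frac{2\log^2n}k,\qquad
\mu\sqrt{\frac{d\log n}{bk^2}}\le\frac{\sqrt{bd\log n}}n+\frac{2\sqrt{d\log^3n}}k,\qquad
\frac{\mu d}N\le\frac dn+\frac{2d\log n}k .
$$
All three are $O(C_0^{-1/2})$. For $C_0$ large this gives $\alpha\ge1/2$, $\beta>0$ and $E\le1/4$, so $m^\star$ is the unique minimizer.

## Appendix C: Proof of Theorem 2

We compare the law of the data with a law that does not depend on the motion.

Let $M=2\sum_\ell|\mathcal T_\ell|$, and identify the measurement space with $\mathbb R^M$. Then $D_m$ is orthogonal. Let $G\in\mathbb R^{M\times d}$ be the real form of $\sqrt{2n}F_{\mathcal T}U$, so that
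$$
\tilde y:=\sqrt{2n}\,y=D_{m^\star}(Gc+\sigma\tilde\zeta),\qquad \tilde\zeta\sim\mathcal N(0,I_M).
$$
Put $s_0=1+\sigma^2$ and $X=(GG^T/d-I)/s_0$, and let $x_1,\dots,x_M$ be the eigenvalues of $X$. Given $U$, the masks and $m^\star=m$, the law of $\tilde y$ is
$$
\mathsf P_m=\mathcal N\big(0,\,s_0D_m(I+X)D_m^T\big).
$$
Its Kullback–Leibler divergence from $\mathsf P_{\rm ref}=\mathcal N(0,s_0I)$ is the same for every $m$, namely
$$
J=\frac12\sum_i\big(x_i-\log(1+x_i)\big). \tag{13}
$$

Let $\mathcal I$ be the mutual information between $m^\star$ and $y$ given $U$ and the masks. Fano's inequality gives $\mathbb P[\hat m=m^\star]\le(\log2+\mathcal I)/(b\log n)$. We bound $\mathcal I$ in two ways, using that mutual information is at most the average divergence from any reference law.

**First bound.** Since $c$ is independent of $m^\star$, conditioning on $c$ cannot decrease $\mathcal I$. The reference law $\mathcal N(0,\sigma^2I)$ then gives $\mathcal I\le\mathbb E\|Gc\|^2/(2\sigma^2)=N/\sigma^2$.

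**Second bound.** We have $1+x_i\ge\sigma^2/s_0$, and $x-\log(1+x)\le x^2/(1+x)$ for $x>-1$. Hence
$$
\mathcal I\le\mathbb EJ\le\frac{\mathbb E\|GG^T/d-I\|_F^2}{2\sigma^2s_0}.
$$
Given the masks, the columns of $G$ are iid $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=M$. Therefore
$$
\mathbb E\big[\|GG^T/d-I\|_F^2\mid\text{masks}\big]=\|\Sigma-I\|_F^2+\frac{\|\Sigma\|_F^2+M^2}d\le\|\Sigma-I\|_F^2+\frac{2M^2}d. \tag{14}
$$
By a *collision* we mean an ordered pair of distinct measurements at equal or opposite frequencies, or a single measurement at a frequency with $2j=0$ in $\mathbb Z_n$. The expected number of collisions is at most $2N^2/n+2N/n\le4N^2/n$.

By orthogonality of sines and cosines, $\Sigma-I$ vanishes outside the $2\times2$ blocks indexed by collisions, and its entries are bounded by $2$. Since $\mathbb EM^2\le8N^2$ and $d\le n$, the expectation of (14) is at most $CN^2/d$. This gives the second bound. ∎

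## Appendix D: Proof of Theorem 3

We keep the notation of Appendix C. The assumptions imply $N^2=o(n)$, $N=o(d)$ and $k/\log n\to\infty$. So with probability tending to one there are no collisions and $M=(2+o(1))N$. Given such masks, $G$ has iid standard Gaussian entries. Since $M=o(d)$, we have $\|GG^T/d-I\|=o(1)$ with probability tending to one [Ver18, Theorem 4.6.1].

### D.1 Failure of every estimator, proof of part 1

By (14), $\|GG^T/d-I\|_F^2$ has conditional mean $M(M+1)/d$. Each squared entry has variance $O(d^{-2})$, and entries with disjoint index sets are independent. The total variance is thus $O(M^3/d^2)$.

Chebyshev's inequality, (13) and $\|X\|=o(1)$ now give, with probability tending to one,
$$
J=\big(\tfrac14+o(1)\big)\|X\|_F^2=(1+o(1))\frac{N^2}{s_0^2d}=(\kappa^2+o(1))\,b\log n .
$$
Condition on $U$ and masks for which this holds. Under $\mathsf P_m$, the log-likelihood ratio $\log(d\mathsf P_m/d\mathsf P_{\rm ref})$ is distributed as $\frac12\sum_i(x_iZ_i^2-\log(1+x_i))$, with $Z_i$ iid standard Gaussian. It has mean $J$ and variance $\frac12\|X\|_F^2=O(b\log n)$. So it exceeds $t=\frac{1+\kappa^2}2b\log n$ with probability $o(1)$. Consequently,
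$$
n^{-b}\sum_m\mathsf P_m[\hat m=m]\le o(1)+e^tn^{-b}\sum_m\mathsf P_{\rm ref}[\hat m=m]=o(1)+n^{-b(1-\kappa^2)/2}\to0 .
$$

### D.2 Success of test-time training, proof of part 2

Since $\|c\|\to1$ in probability, we may condition on $c$ and $m^\star$, rescale, and take $c$ to be the first basis vector. This changes $\sigma$ by $o(1)$. Write $G=[\tilde g,\tilde V]$ and $z_m=D_m^T\tilde y$. The estimates below hold with probability tending to one, uniformly in $m$.

For the stated network,
$$
2nL(m)=\Big\|\Big(I-\frac\theta2GG^T\Big)z_m\Big\|^2=\|\tilde y\|^2-\theta\Big(\langle\tilde g,z_m\rangle^2+\|\tilde V^Tz_m\|^2+O(N)\Big). \tag{15}
$$
Here we used $\|G\|^2=O(d)$, $\|\tilde y\|^2=O(N)$ and $\theta=d^{-2}$.

**The signal term.** Before conditioning on the masks, apply Lemma 1 to $\xi_{\ell j}\omega^{tj}\bar g_jz_{\ell j}$ and to $\xi_{\ell j}|z_{\ell j}|^2$, with $v^2=O(k)$, $R=O(1)$ and $q=3\log n$. Take a union bound over the shots $\ell$ and the offsets $t\in\mathbb Z_n$.

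It follows that shot $\ell$ contributes $2k(\mathbf 1\{\Delta_\ell=0\}+o(1))$ to $\langle\tilde g,z_m\rangle$, and $2k(s_0+o(1))$ to $\|z_m\|^2$. Correct shots cancel exactly in $z_{m^\star}-z_m$. Factoring the difference of squares therefore gives
$$
\langle\tilde g,z_{m^\star}\rangle^2-\langle\tilde g,z_m\rangle^2=(4+o(1))k^2Q(m). \tag{16}
$$

**The remaining directions.** Condition on the collision-free masks, on $\tilde g$ and on the noise. Let $S$ be the set of wrong shots, with $|S|=a\ge1$. Let $z^S$ be $z_{m^\star}$ with the shots in $S$ set to zero.

For $z\in\{z_m,z_{m^\star}\}$, put $B=zz^T-z^S(z^S)^T$. Since $\langle z,z^S\rangle=\|z^S\|^2$,
$$
\|B\|_F^2=\|z\|^4-\|z^S\|^4=(4+o(1))k^2s_0^2Q .
$$
Let $Y_m$ and $Y_S$ be the values of $\operatorname{tr}(\tilde V^TB\tilde V)-(d-1)\operatorname{tr}B$ for $z=z_m$ and $z=z_{m^\star}$, respectively. The variable $Y_S$ depends on $m$ only through $S$. Since $\|z_m\|=\|z_{m^\star}\|$,
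$$
\|\tilde V^Tz_m\|^2-\|\tilde V^Tz_{m^\star}\|^2=Y_m-Y_S .
$$
By the tail bound for Gaussian quadratic forms [BLM13, Example 2.12], each of the two variables has modulus at most $2\|B\|_F\sqrt{dt}+2\|B\|t$ with probability at least $1-2e^{-t}$. For $t=O(b\log n)=o(d)$, this bound is $(4+o(1))ks_0\sqrt{Qdt}$.

Fix a small $\eta>0$. Use $t_0=\log\binom ba+\eta a\log n$ for $Y_S$, and $t_1=t_0+a\log n$ for $Y_m$. There are $\binom ba$ sets $S$ of size $a$, and at most $\binom ban^a$ corresponding vectors $m$. The total failure probability is thus at most $4\sum_{a\ge1}n^{-\eta a}=o(1)$. On the complementary event,
$$
\frac{|Y_m-Y_S|}{4k^2Q}\le(1+o(1))\,\frac{\sqrt{t_0}+\sqrt{t_1}}{\kappa\sqrt{(2-a/b)\,a\log n}} .
$$
We bound the last fraction in two ranges.

- If $a\le\eta b$, use $\log\binom ba\le\frac18a\log n$ and $\sqrt{1/8}+\sqrt{9/8}=\sqrt2$. The fraction is at most $(\sqrt2+2\sqrt\eta)/(\kappa\sqrt{2-\eta})$.
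- If $a>\eta b$, use $\log\binom ba\le a\log(e/\eta)$. The fraction is at most $(1+2\sqrt\eta+o(1))/\kappa$.

Since $\kappa>1$, we can choose $\eta$ so that both bounds are eventually below $1-\delta$ for some fixed $\delta>0$. Together with (15) and (16), this gives
$$
\frac{2n}\theta\big(L(m)-L(m^\star)\big)\ge(4\delta-o(1))k^2Q(m)-O(N)\qquad\text{for all }m\ne m^\star .
$$
The right side is positive for large $n$, because $k^2Q(m)\ge kN$ and $k\to\infty$. ∎
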